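\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\re}{Re}
\setlist[enumerate]{label={\rm(\roman*)},itemsep=0.2em}

\title{A sharp convergence law for one-level Schwarz methods\\ on a strip with variable boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a chain of fixed-size rectangles, the scalability of one-level Schwarz methods for the Laplace equation is understood when the top and the bottom each carry a single boundary condition. We allow Dirichlet, Neumann and nonnegative Robin conditions to vary arbitrarily along these two sides, with Dirichlet conditions at the ends of the chain. For fixed spacing $L$, overlap $2\delta<L$ and transmission parameter $p\in(0,\infty]$, we prove that the contraction factor of the continuous iteration is $1-L(\delta+1/p)\lambda+O(\lambda^2)$, where $\lambda$ is the smallest Laplace eigenvalue of the whole chain. The remainder is uniform in the number of subdomains and in the boundary conditions. The parallel and the optimized Schwarz method are weakly scalable exactly when $\lambda$ stays away from zero.
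\end{abstract}

\section{Introduction}

We study the speed and the weak scalability\footnote{We call a method weakly scalable if, for every tolerance, some number of iterations independent of the number $N$ of subdomains reduces the $L^2$ norm of every error by that tolerance.} of the one-level parallel Schwarz method (PSM) and optimized Schwarz method (OSM) for the problem
\begin{equation}\label{eq:P}
\begin{split}
&-\Delta u=f\ \text{ in }\Omega=(0,b_N)\times(0,1),\qquad u(0,y)=u(b_N,y)=0,\\
&q_b(x)u(x,0)-\partial_yu(x,0)=0,\qquad q_t(x)u(x,1)+\partial_yu(x,1)=0 .
\end{split}
\end{equation}
The external conditions in the second line are given by arbitrary measurable functions $q_b,q_t:(0,b_N)\to[0,\infty]$. The values $0$ and $\infty$ stand for Neumann (N) and Dirichlet (D) conditions, and the other values for Robin (R) conditions. For $N\ge2$ and $0<\delta<L/2$, the subdomains are $\Omega_j=I_j\times(0,1)$, $j=1,\dots,N$, with $I_j=(a_j,b_j)$, $a_j=(j-1)L$ and $b_j=jL+2\delta$. The overlaps correspond to the disjoint intervals $O_j=(a_{j+1},b_j)$, $1\le j<N$, and we set $O_0=O_N=\emptyset$.

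Scalability of one-level methods on growing chains was observed in \cite{CMS}, and proved for external Dirichlet conditions in \cite{CG,CCGV}. The work closest to ours is that of Ciaramella and Mechelli \cite{CM}. For \emph{constant} $q_b$ and $q_t$, they bound the contraction factor $\rho$ of both methods by
\begin{equation}\label{eq:CM}
\rho\le\frac{e^{2k\delta}+e^{kL}}{e^{2k\delta+kL}+1},
\end{equation}
where $k^2$ is the smallest eigenvalue of $-\partial_{yy}$ with the external conditions.\footnote{In the arXiv version of \cite{CM}, the eigenvalue $k^2$ appears in place of $k$. Since the Fourier modes behave like $e^{\pm kx}$, the bound has to be read as in \eqref{eq:CM}.} This bound depends neither on $N$ nor on the transmission parameter, and it equals $1$ in the case (NN). Finer Fourier analyses, including limiting spectra and optimized parameters for many subdomains, are given in \cite{BDKP,GZ,DGK}. All of them require separation of variables. Without it, Dirichlet transmission conditions have been treated by maximum principles \cite{CHS} and by stable decompositions combined with Poincar\'e inequalities \cite{RS}, in both cases for external Dirichlet conditions. The analyses of overlapping Robin transmission conditions in \cite{Kimn,LS,Tran} need further hypotheses, such as two subdomains or a large parameter.

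Our aim is to replace \eqref{eq:CM} by a two-sided estimate that has the exact leading constant and holds for all $q_b,q_t$. The two methods compute $u_j^n$ satisfying the equations \eqref{eq:P} in $\Omega_j$ and on $\partial\Omega_j\cap\partial\Omega$, together with the transmission conditions
\begin{equation}\label{eq:S}
\begin{aligned}
(1+\tau\partial_x)(u_j^{n}-u_{j+1}^{n-1})&=0&&\text{at }x=b_j,\\
(1-\tau\partial_x)(u_{j+1}^{n}-u_{j}^{n-1})&=0&&\text{at }x=a_{j+1},
\end{aligned}
\end{equation}
for $1\le j<N$. Here $\tau=1/p$, where $p\in(0,\infty)$ for the OSM and $p=\infty$ for the PSM. Let
\[
d:=\delta+1/p,
\]
and let $\lambda$ be the smallest eigenvalue of $-\Delta$ with the boundary conditions in \eqref{eq:P}. Our main result, Theorem~\ref{thm:main}, shows that $\rho<1$ and
\begin{equation}\label{eq:law}
\Big|\frac1{1-\rho}-\frac1{\lambda Ld}\Big|\le\frac{2L}{d}+C\,\frac d\delta
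\end{equation}
with an absolute constant $C$. It also bounds the error after any number of iterations. It follows that $\inf_N\lambda>0$ is necessary and sufficient for scalability. For fixed $L,\delta,p$, the estimate \eqref{eq:law} determines $1/(1-\rho)$ up to a bounded term, so it quantifies the loss of scalability as well.

In place of Fourier expansions we use an exact energy identity, which extends to overlapping strips the argument of Lions \cite{Lions} for nonoverlapping subdomains. Section~\ref{sec:eig} studies the eigenvalue $\lambda$, and Section~\ref{sec:err} derives the identity. Convergence and scalability are proved in Section~\ref{sec:conv}, and Section~\ref{sec:ex} contains examples.

\section{Laplace eigenvalues for variable external conditions}\label{sec:eig}

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line. Functions are complex valued, forms are linear in the first argument, and a repeated argument is written once. We define the following functions of $x$, with $\infty\cdot0=0$:
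\begin{gather*}
\langle u,v\rangle=\int_0^1u\bar v\,dy,\qquad m_u=\langle u,u\rangle,\\
e(u,v)=\langle u_x,v_x\rangle+\langle u_y,v_y\rangle+q_b\,u\bar v|_{y=0}+q_t\,u\bar v|_{y=1}.
\end{gather*}
For an interval $I$, let $E_I(u,v)=\int_Ie(u,v)$ and $V(I)=\{v\in H^1(I\times(0,1)):E_I(v)<\infty\}$. With the squared norm $E_I(v)+\int_Im_v$, this is a Hilbert space, and it is stable under multiplication by Lipschitz functions of $x$. The subspace $V_0(I)$ consists of the functions with zero trace at both ends of $I$. For $I=(0,b_N)$ we write $E$ and $V_0$, and we use $E$ as the inner product of $V_0$.

We need the Laplace eigenvalue and a Steklov eigenvalue attached to the interfaces:
\[
\lambda=\min_{v\in V_0}\frac{E(v)}{\|v\|_{L^2(\Omega)}^2},\qquad
\mu=\min_{v\in V_0}\frac{E(v)}{|v|_\Gamma^2},\qquad
|v|_\Gamma^2=\sum_{j=1}^{N-1}\big(m_v(a_{j+1})+m_v(b_j)\big).
\]
Both minima are positive and attained, by compactness of the embedding and of the traces. Moreover, $\pi^2/b_N^2\le\lambda\le\pi^2+\pi^2/b_N^2$.

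Set $\hat q=\min\{q_b+q_t,1\}$, and let $G$ be the largest length of an interval $J\subset(0,b_N)$ with $|J|\int_J\hat q\le1$. Such lengths are classical for Schr\"odinger operators, following Molchanov and Otelbaev; see \cite{Mazya}. The following hypothesis, with a number $M\ge1$, excludes very short Dirichlet pieces. It is used only where stated.
\begin{equation}\label{eq:A}
\text{The set $\{q_b+q_t>M\}$ is empty or a union of intervals of length at least $1/M$.}
\end{equation}

\begin{theorem}[Size of the eigenvalues]\label{thm:eig}
It holds that
\[
\Big|\frac1{2\mu}-\frac1{\lambda L}\Big|\le2L\qquad\text{and}\qquad\lambda\ge\frac1{8G^2}.
\]
If \eqref{eq:A} is satisfied, then also $\lambda\le100M^2/G^2$.
\end{theorem}

\begin{proof}
Let $\varrho_1$ be the measure with mass $\frac12$ at each endpoint of each $O_j$, and let $\varrho_2=dx/L$. Then $1/(2\mu)$ and $1/(\lambda L)$ are the maxima of $\int m_v\,d\varrho_1$ and $\int m_v\,d\varrho_2$ subject to $E(v)=1$. With $x_j$ the midpoint of $I_j$, define a continuous function $P$ by
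\[
P=\frac L2-\frac{(x-x_j)^2}{2L}\ \text{ on }I_j\setminus(O_{j-1}\cup O_j),\qquad
P=P(a_{j+1})+\frac{(x-a_{j+1})(b_j-x)}{2L}\ \text{ on }O_j .
\]
Then $0\le P\le L$ and $P''=\varrho_1-\varrho_2$. Let $v$ be a maximizer for $\varrho_i$. Its Euler--Lagrange equation gives $E(v,Pv)=\int Pm_v\,d\varrho_i/\int m_v\,d\varrho_i\in[0,L]$. On the other hand,
\[
\re E(v,Pv)=\int Pe(v)-\frac12\int m_v\,d(\varrho_1-\varrho_2).
\]
Hence $|\int m_v\,d(\varrho_1-\varrho_2)|\le2L$. Using this for $i=1,2$ proves the first claim.

The second claim is clear if $G=b_N$. Otherwise, every interval $J$ of length $G$ satisfies $G\int_J\hat q\ge1$. Since $m_v\le2|v(x,y_0)|^2+m_{v_y}$ for $y_0\in\{0,1\}$, we have
\begin{equation}\label{eq:cross}
\hat q\,m_v\le2\big(e(v)-m_{v_x}\big).
\end{equation}
For $x,x'\in J$ we have $m_v(x)\le2m_v(x')+2G\int_Jm_{v_x}$. Averaging over $x'$ with weight $\hat q$ gives $m_v(x)\le4GE_J(v)$. We integrate over $J$ and sum over a cover of $(0,b_N)$ of multiplicity at most two.

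Finally, assume \eqref{eq:A}. If $G\le3M$, the last claim follows from $\lambda\le\pi^2+\pi^2/G^2$. If $G>3M$, let $J$ be an interval realizing $G$. Its middle third does not meet the set in \eqref{eq:A}, since otherwise $\int_J\hat q\ge1/M>1/G$. Thus $q_b+q_t\le M\hat q$ there. A half sine wave in $x$ supported on this third yields $\lambda\le(9\pi^2+6M)/G^2$.
\end{proof}

\section{Error equations and an energy identity}\label{sec:err}

We call $h\in V(I)$ harmonic, and write $h\in\mathcal H(I)$, if $E_I(h,v)=0$ for all $v\in V_0(I)$. This includes the external conditions. For $h\in\mathcal H(I)$ and $v\in V(I)$, set $F(h,v)=\langle h_x,v\rangle$. Testing with $\chi v$, $\chi\in C_c^\infty(I)$, gives
\begin{equation}\label{eq:F}
F(h,v)'=e(h,v).
\end{equation}
Thus $F(h,v)$ is absolutely continuous on $\bar I$. It vanishes at any endpoint where the trace of $v$ vanishes, as one sees by cutting off $v$ near the other endpoint. The flux $\phi_h=\re F(h,h)=m_h'/2$ satisfies $\phi_h'=e(h)$, so $m_h$ is convex. For $h,k\in\mathcal H(I)$, the Wronskian
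\[
W(h,k)=F(h,k)-\overline{F(k,h)}=-\overline{W(k,h)}
\]
is constant in $x$.

Consider now one overlap $O=(a,b)$, and write $|v|_\Gamma^2=m_v(a)+m_v(b)$. The weak forms of the operators in \eqref{eq:S} are
\[
B_r(h,v)=\big(\langle h,v\rangle+\tau F(h,v)\big)(b),\qquad
B_\ell(h,v)=\big(\langle h,v\rangle-\tau F(h,v)\big)(a).
\]
For harmonic $h$, their sum is $B(h,v)$, where $B$ is the Hermitian form on $V(O)$ with $B(v)=|v|_\Gamma^2+\tau E_O(v)$. Every $h\in\mathcal H(O)$ splits uniquely into harmonic parts
\[
h=h^++h^-,\qquad B_\ell(h^+,\cdot)=0,\qquad B_r(h^-,\cdot)=0 .
\]
Indeed, for $\tau>0$ the function $h^+$ solves $B(h^+,v)=B_r(h,v)$ for all $v\in V(O)$. For $\tau=0$ it is the harmonic function with traces $0$ at $a$ and $h$ at $b$. We define
\[
\sigma h=h^+-h^-,\qquad\|h\|_*^2=B(h^+)+B(h^-),\qquad[h,k]=W(\sigma h,k).
\]
The map $\sigma$ is an isometric involution for $\|\cdot\|_*$, and $B(h)\le2\|h\|_*^2$. We write $\sigma_0$ for the map $\sigma$ belonging to $\tau=0$, which changes the sign of the trace at $a$. Finally, let
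\[
\alpha=\tau+2(b-x),\qquad\beta=\tau+2(x-a),\qquad\nu(\psi)=\tau\psi(a)+\tau\psi(b)+2\int_O\psi ,
\]
and $S=\alpha+\beta=\nu(1)=2\tau+4\delta$. Note that $2d\le S\le4d$.

\begin{lemma}[Estimates in one overlap]\label{lem:loc}
For $h,k\in\mathcal H(O)$ the following statements hold.
\begin{enumerate}
\item The form $[\cdot,\cdot]$ is Hermitian, and $B(h^+)-B(h^-)=\nu(\phi_h)$.
\item $|W(h,k)|\le C\delta^{-1}|h|_\Gamma|k|_\Gamma$ and $|W(h,k)|^2\le C\|h\|_*^2\big(d^{-2}|k|_\Gamma^2+\delta^{-1}E_O(k)\big)$.
\item $\big|\|h\|_*^2-\frac S2[h]\big|+\big||h|_\Gamma^2-2d[h]\big|\le C\frac{d^2}\delta E_O(h)$.
\item $|\sigma h|_\Gamma^2+\delta E_O(\sigma h)\le C\big(|h|_\Gamma^2+\frac{d^2}\delta E_O(h)\big)$.
\item If $h^-=k^-$, then $S\,E_O(k)\le16\int_O\big(\alpha e(h)+\beta e(k)\big)$. If $h^+=k^+$, the same holds with $\alpha$ and $\beta$ exchanged.
\end{enumerate}
\end{lemma}

\begin{proof}
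Let $t=x-(a+b)/2$.

(i) Evaluation at $a$ gives $W(h^+,k^+)=0$, and evaluation at $b$ gives $W(h^-,k^-)=0$. Hence $[h,k]=W(h^+,k^-)+\overline{W(k^+,h^-)}$, which is Hermitian. Moreover, $B(h^+,h^-)=B_r(h^+,h^-)-\overline{B_r(h^-,h^+)}=\tau W(h^+,h^-)$, so
\begin{equation}\label{eq:Bh}
B(h)=\|h\|_*^2+\tau[h].
\end{equation}
For $v\in V(O)$, set $Q(h,v)=\int_O(\langle h_x,v\rangle-\langle h,v_x\rangle)$. Then
\begin{equation}\label{eq:sig}
B(\sigma h,v)=B_r(h,v)-B_\ell(h,v)=\nu(F(h,v))-Q(h,v).
\end{equation}
Taking $v=h$ and real parts completes (i).

(ii) By convexity, $m_h\le|h|_\Gamma^2$. Since $m_h''=2e(h)$, we have
\[
\int_O(\delta^2-t^2)e(h)=\delta|h|_\Gamma^2-\int_Om_h\le\delta|h|_\Gamma^2 .
\]
Averaging $|W(h,k)|\le\sqrt{e(h)m_k}+\sqrt{e(k)m_h}$ with weight $\delta^2-t^2$ gives the first bound. Next, $\nu(\psi)=\frac S{2\delta}\int_O\psi+\frac\tau\delta\int_Ot\psi'$. By \eqref{eq:F} and the Cauchy--Schwarz inequality,
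\begin{equation}\label{eq:nu}
|\nu(F(h,v))|^2\le9\,\frac{d^2}\delta\,E_O(h)\Big(\max_Om_v+\tau E_O(v)\Big),\qquad v\in V(O).
\end{equation}
Since $Q(h,k)=2\delta W(h,k)$ and $S-2\delta=2d$, identity \eqref{eq:sig} gives
\begin{equation}\label{eq:W}
2d\,W(h,k)=B(\sigma h,k)-\overline{\nu(F(k,h))}.
\end{equation}
The second bound follows from $|B(\sigma h,k)|^2\le2\|h\|_*^2B(k)$ and from \eqref{eq:nu} for the pair $(k,h)$, in which the last factor is at most $B(h)$.

(iii) and (iv). Let $\xi=t/d$ and $\eta=\sigma h-\xi h$. Set $Y=E_O(\eta)+|\eta|_\Gamma^2/\tau$, omitting the second term if $\tau=0$. By \eqref{eq:F},
\[
E_O(\xi h,v)=\tfrac\delta d\big(F(h,v)(a)+F(h,v)(b)\big)-\tfrac1dQ(h,v).
\]
Hence $B(\xi h,v)=\frac\delta dB(\sigma h,v)-\frac\tau dQ(h,v)$, and \eqref{eq:sig} gives $B(\eta,v)=\frac\tau d\nu(F(h,v))$. For $\tau>0$, the choice $v=\eta$ yields
\begin{equation}\label{eq:Y}
d\,Y=\nu(F(h,\eta)).
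\end{equation}
For $\tau=0$ we have $\eta\in V_0(O)$ and $Y=-E_O(\xi h,\eta)=Q(h,\eta)/d$, so \eqref{eq:Y} again follows from \eqref{eq:sig}. Integrating $\eta_x$ from the nearer endpoint shows that $m_\eta\le d\,Y$. Thus \eqref{eq:nu} and \eqref{eq:Y} imply
\[
|\eta|_\Gamma^2+\delta E_O(\eta)\le d\,Y\le18\,\frac{d^2}\delta E_O(h).
\]
Together with $|\xi h|_\Gamma\le|h|_\Gamma$ and $\delta E_O(\xi h)\le2\delta E_O(h)+4|h|_\Gamma^2$, this proves (iv). Since $\nu(\xi)=0$ and $F(h,h)$ varies by at most $E_O(h)$, we have $|\nu(\xi F(h,h))|\le4\delta E_O(h)$. Now \eqref{eq:W} for the pair $(\sigma h,h)$ gives
\[
\big|B(h)-2d[h]\big|=\big|\nu(\xi F(h,h))+\nu(F(h,\eta))\big|\le22\,\frac{d^2}\delta E_O(h).
\]
By \eqref{eq:Bh} and the definition of $B$, this proves (iii).

(v) By symmetry, it suffices to treat $h^-=k^-$. Let $r=h-k$ and $D=\int_O(\alpha e(h)+\beta e(k))$. The Cauchy--Schwarz inequality gives $\int_O\alpha\beta e(r)\le SD$. From $B_\ell(r,r)=0$ we get $m_r(a)=\tau\phi_r(a)$ and $\phi_r(a)\ge0$. Since $\phi_r$ is nondecreasing, $m_r\le\beta\phi_r$. As $\phi_r^2\le m_re(r)$, it follows that $\phi_r\le\beta e(r)$ almost everywhere. Integration by parts then gives
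\[
\int_O(\alpha-\tau)^2e(r)\le4\int_O(\alpha-\tau)\phi_r\le4SD .
\]
Since $S\alpha=\alpha^2+\alpha\beta\le(\alpha-\tau)^2+3\alpha\beta$, we obtain $\int_O\alpha e(r)\le7D$. Therefore
\[
S\,E_O(k)\le\int_O\big(\beta e(k)+2\alpha e(h)+2\alpha e(r)\big)\le16D.\qedhere
\]
\end{proof}

Let $\mathbf H=\prod_{j=1}^{N-1}\mathcal H(O_j)$. On $\mathbf H$, the maps $\sigma$ and $\sigma_0$ act componentwise, and all forms and squared norms, including $E_O$, are summed over the overlaps. Statements (ii)--(iv) remain valid on $\mathbf H$.

From now on, $u^n=(u_j^n)_j$ denotes the error of the Schwarz method. After the first step, from which we start counting, it belongs to
\[
X=\Big\{u\in\prod_{j=1}^N\mathcal H(I_j):\ u_1(0,\cdot)=u_N(b_N,\cdot)=0\Big\}.
\]
The transmission conditions \eqref{eq:S} read
\begin{equation}\label{eq:it}
(u_j^{n+1})^+=(u_{j+1}^n)^+,\qquad(u_{j+1}^{n+1})^-=(u_j^n)^-\qquad\text{on }O_j .
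\end{equation}
The subdomain problems are well posed by the Lax--Milgram lemma. Hence $u^{n+1}=Tu^n$ with a bounded operator $T$ on $X$, and the \emph{contraction factor} $\rho$ is the spectral radius of $T$. Note that $(-1)^{j+n}u_j^n$ also solves \eqref{eq:it}.

We write $\|u\|_0^2=\sum_j\|u_j\|^2_{L^2(\Omega_j)}$. The data $g$, the means $s$ and the jumps $w$ of $u\in X$ are the elements of $\mathbf H$ given on $O_j$ by
\[
g_j=u_j^++u_{j+1}^-,\qquad s_j=\tfrac12(u_j+u_{j+1}),\qquad w_j=u_j-u_{j+1}.
\]
The data determine $u$. By \eqref{eq:it}, $g_j^{n+1}=(u^n_{j+1})^++(u^n_j)^-$, and so
\begin{equation}\label{eq:sw}
s^n=\tfrac12(g^n+g^{n+1}),\qquad w^n=\sigma(g^n-g^{n+1}).
\end{equation}

\begin{theorem}[Energy identity]\label{thm:en}
Let $\omega_j$ equal $\beta$ on $O_{j-1}$, $\alpha$ on $O_j$, and $S$ on the rest of $I_j$. For all $n\ge0$,
\begin{align}
\|g^n\|_*^2-\|g^{n+1}\|_*^2&=\sum_{j}\int_{I_j}\omega_j\,e(u_j^n),\label{eq:en}\\
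S\sum_jE_{I_j}(u_j^{n+1})&\le16\big(\|g^n\|_*^2-\|g^{n+2}\|_*^2\big),\label{eq:en2}
\end{align}
and
\begin{equation}\label{eq:L2}
\|u^n\|_0^2\le CL\|g^n\|_*^2,\qquad\|g^{n+1}\|_*^2\le Cd^2\delta^{-3}\|u^n\|_0^2 .
\end{equation}
If $\rho>0$, then $T$ has an eigenvalue $z$ with $|z|=\rho$ and $\re z\ge0$.
\end{theorem}

\begin{proof}
Write $u=u^n$, let $\phi_j$ be the flux of $u_j$, and let $\nu_j$ be the functional $\nu$ of $O_j$, with $\nu_0=\nu_N=0$. By Lemma~\ref{lem:loc}(i), the left-hand side of \eqref{eq:en} equals $\sum_j(\nu_j(\phi_j)-\nu_{j-1}(\phi_j))$. On each overlap,
\[
\nu(\psi)=S\psi(a)+\int_O\alpha\psi'=S\psi(b)-\int_O\beta\psi'.
\]
Since $\phi_j'=e(u_j)$ and $\phi_1(0)=\phi_N(b_N)=0$, the $j$-th term equals $\int_{I_j}\omega_je(u_j)$. This proves \eqref{eq:en}. To obtain \eqref{eq:en2}, apply Lemma~\ref{lem:loc}(v) to both relations in \eqref{eq:it}, and use \eqref{eq:en} for $n$ and $n+1$.

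By convexity, $\|u\|_0^2\le2L\sum_j(m_{u_j}(a_j)+m_{u_j}(b_j))\le4L(\|g^n\|_*^2+\|g^{n+1}\|_*^2)$. This gives the first bound in \eqref{eq:L2}. For the second, let $O_j=(a,b)$, $k=u_j^-$ and $\chi=\max\{0,1-(x-a)/\delta\}$. Then
\[
B(k)=B_\ell(u_j,k)=\langle u_j,k\rangle(a)+\tau E_{(a,a+\delta)}(u_j,\chi k),\qquad
\tau^2E_{O_j}(\chi k)\le2\frac{d^2}\delta B(k).
\]
Let $\zeta$ be the piecewise linear cutoff that equals $1$ on $(a,a+\delta)$ and vanishes outside $(a-\delta,b)$. Testing the equation for $u_j$ with $\zeta^2u_j$ gives $E_{I_j}(\zeta u_j)\le\delta^{-2}\|u_j\|_{L^2}^2$. Also $m_{u_j}(a)\le\delta E_{I_j}(\zeta u_j)$. Hence $B(k)\le Cd^2\delta^{-3}\|u_j\|^2_{L^2}$. The part $u_{j+1}^+$ is treated symmetrically.

By \eqref{eq:en2} and \eqref{eq:L2}, $T^2$ is bounded from $(X,\|\cdot\|_0)$ to $X$, hence compact on $X$. So if $\rho>0$, then $T$ has an eigenvalue $z$ of modulus $\rho$. By the sign symmetry of \eqref{eq:it}, $-z$ is an eigenvalue too.
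\end{proof}

The global problem enters because the jumps determine the means. For $v\in V_0$, let $Hv\in\mathbf H$ have the same traces as $v$ at the ends of each overlap. Then $E_O(Hv)\le E(v)$. For $w\in\mathbf H$, define $Zw\in V_0$ by
\[
E(Zw,v)=W(w,Hv)\qquad\text{for all }v\in V_0 .
\]
Since $Hv=0$ for $v\in V_0(O_j)$, the function $Zw$ is harmonic in each overlap. We set
\[
\mathfrak a(h,w)=E(Zh,Zw)+\tfrac12W(h,\sigma_0w),\qquad K=\frac1{2\mu d}+\frac d\delta .
\]
By Lemma~\ref{lem:loc}(i) with $\tau=0$, the form $W(h,\sigma_0w)$ is Hermitian, and hence so is $\mathfrak a$.

\begin{lemma}[Means and jumps]\label{lem:glue}
Two elements $s,w\in\mathbf H$ are the means and jumps of some $u\in X$ if and only if $s=HZw+\frac12\sigma_0w$. In this case $W(h,s)=\mathfrak a(h,w)$ for all $h\in\mathbf H$. Moreover, $d\,|\mathfrak a(h)|\le CK\|h\|_*^2$ for all $h\in\mathbf H$.
\end{lemma}

\begin{proof}
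Given $u\in X$, let $U=u_j$ on $I_j\setminus(O_{j-1}\cup O_j)$ and $U=s-\frac12\sigma_0w$ on the overlaps. The traces match, so $U\in V_0$, and
\begin{equation}\label{eq:uU}
u_j-U=\tfrac12(\sigma_0w+w)\text{ on }O_j,\quad
u_j-U=\tfrac12(\sigma_0w-w)\text{ on }O_{j-1},\quad u_j=U\text{ elsewhere in }I_j .
\end{equation}
Conversely, if $s=HZw+\frac12\sigma_0w$, set $U=Zw$ and define $u_j\in V(I_j)$ by \eqref{eq:uU}. These functions have means $s$ and jumps $w$.

In either case, let $v\in V_0(I_j)$ and $k=(Hv)_j$. On $O_j=(a,b)$, the function $k$ vanishes at $b$, while $u_j-U$ is harmonic with traces $0$ at $a$ and $w_j$ at $b$. Thus
\[
E_{O_j}(u_j-U,v)=E_{O_j}(u_j-U,k)=\overline{F(k,w_j)(b)}=-W(w_j,k).
\]
The same computation applies on $O_{j-1}$. Hence $E_{I_j}(u_j,v)=E(U,v)-W(w,Hv)$. The spaces $V_0(I_j)$ span $V_0$, so all $u_j$ are harmonic if and only if $U=Zw$. This proves the equivalence. The formula for $W(h,s)$ follows from $W(h,HZw)=E(Zh,Zw)$.

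Finally, $E(Zh)=W(h,HZh)$ and $|Zh|_\Gamma^2\le E(Zh)/\mu$. Lemma~\ref{lem:loc}(ii) therefore gives $E(Zh)\le C(\mu^{-1}d^{-2}+\delta^{-1})\|h\|_*^2$. It also gives $|W(h,\sigma_0h)|\le C\delta^{-1}\|h\|_*^2$.
\end{proof}

\section{Convergence and scalability}\label{sec:conv}

These tools lead to our main result.

\begin{theorem}[Convergence of PSM and OSM]\label{thm:main}
There are absolute constants $C,c>0$ with the following property. For all $N\ge2$, $0<\delta<L/2$, $p\in(0,\infty]$ and all measurable $q_b,q_t$ with values in $[0,\infty]$, we have $\rho<1$ and
\begin{equation}\label{eq:main}
\Big|\frac1{1-\rho}-\frac1{2\mu d}\Big|\le C\,\frac d\delta,\qquad
\Big|\frac1{1-\rho}-\frac1{\lambda Ld}\Big|\le\frac{2L}d+C\,\frac d\delta ,
\end{equation}
where $d=\delta+1/p$. Moreover, for all $u^0\in X$ and $n\ge1$,
\begin{equation}\label{eq:decay}
\|u^n\|_0\le C\,\frac d\delta\sqrt{\frac L\delta}\;e^{-cn/K}\|u^0\|_0,\qquad\text{with}\quad
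K\le\frac1{\lambda Ld}+\frac{2L}d+\frac d\delta .
\end{equation}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:eig}, it suffices to prove the first inequalities in \eqref{eq:main} and \eqref{eq:decay}.

\emph{Step 1: decay of the error.} We use a discrete version of the multiplier argument for damped wave equations. By Lemma~\ref{lem:glue} and \eqref{eq:sw},
\[
[s^n]=\re\mathfrak a(\sigma s^n,w^n)=\tfrac12\big(\mathfrak a(\sigma g^n)-\mathfrak a(\sigma g^{n+1})\big).
\]
The norms $\|g^n\|_*$ do not increase, by \eqref{eq:en}. Hence all partial sums of $d\,[s^n]$ are bounded by $CK\|g^0\|_*^2$. By \eqref{eq:en2}, $d\sum_{n\ge1}E_O(s^n)\le C\|g^0\|_*^2$. Lemma~\ref{lem:loc}(iii) now gives
\[
\sum_{n\ge1}\|s^n\|_*^2\le CK\|g^0\|_*^2 .
\]
The sequence $(-1)^{j+n}u_j^n$ has the means $\pm\frac12w_j^n$, so the same bound holds for $w^n$. Since $g^n=s^n+\frac12\sigma w^n$, it holds for $g^n$ as well. By monotonicity, $n\|g^n\|_*^2\le CK\|g^0\|_*^2$. Thus every $\lceil4CK\rceil$ iterations at least halve the norm of the data. As $K\ge1$, this and \eqref{eq:L2} prove \eqref{eq:decay}. Applying \eqref{eq:decay} to an eigenvector shows that $\rho<1$.

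\emph{Step 2: upper bound for $\rho$.} Let $\gamma=(1-\rho)d/\delta$. We may assume that $\gamma$ is below a small absolute constant, since otherwise $1/(1-\rho)\le Cd/\delta$. In particular, $\rho\ge\frac12$. Take $u\ne0$ with $Tu=zu$, $|z|=\rho$ and $\re z\ge0$. By \eqref{eq:sw},
\[
s=\frac{1+z}2\,g,\qquad w=\varepsilon\sigma s,\qquad\varepsilon=2\,\frac{1-z}{1+z}.
\]
From \eqref{eq:en2} we get $\frac{d^2}\delta E_O(s)\le C\gamma\|s\|_*^2$. For small $\gamma$, Lemma~\ref{lem:loc}(iii) then gives $0<\|s\|_*^2\le4d[s]$. We normalize $u$ by $2d[s]=1$.

By Lemma~\ref{lem:glue}, the number $\varepsilon[s]=W(w,s)=\mathfrak a(w)$ is real. Hence $z=\rho$, and $1-\rho\le\varepsilon\le2\gamma\delta/d$. Next, $|w|_\Gamma\le\sqrt2\,\varepsilon\|s\|_*\le2\varepsilon$, and Lemma~\ref{lem:loc}(iii) gives $|s|_\Gamma^2\ge1-C\gamma$. By Lemmas~\ref{lem:glue} and~\ref{lem:loc}(ii),
\begin{gather*}
|Zw|_\Gamma\ge|s|_\Gamma-\tfrac12|w|_\Gamma\ge1-C\gamma,\\
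E(Zw)=\varepsilon[s]-\tfrac12W(w,\sigma_0w)\le\frac\varepsilon{2d}+C\frac{\varepsilon^2}\delta\le\frac\varepsilon{2d}(1+C\gamma).
\end{gather*}
The definition of $\mu$ yields $(1-C\gamma)/\varepsilon\le1/(2\mu d)$. Since $\gamma/\varepsilon\le d/\delta$, we conclude that
\[
\frac1{1-\rho}=\frac1\varepsilon+\frac12\le\frac1{2\mu d}+C\frac d\delta .
\]

\emph{Step 3: lower bound for $\rho$.} We construct a real eigenvalue of $T$ by an argument of Birman--Schwinger type. Equip $\mathbf H$ with the complete norm $\|h\|_\circ^2=|h|_\Gamma^2+\frac{d^2}\delta E_O(h)$. Applying Lemma~\ref{lem:loc}(iv) to $\sigma_0$, for which $d=\delta$, and then to $\sigma$, we find
\begin{equation}\label{eq:ss}
|\sigma_0\sigma h|_\Gamma^2+\delta E_O(\sigma_0\sigma h)\le C\|h\|_\circ^2 .
\end{equation}
Hence $\|\sigma_0\sigma h\|_\circ\le C_1\frac d\delta\|h\|_\circ$ with an absolute constant $C_1\ge1$. For $0\le\varepsilon\le\delta/(C_1d)$ and $U\in V_0$, a Neumann series gives a unique solution $(s,w)$ of
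\begin{equation}\label{eq:loc}
s=HU+\tfrac12\sigma_0w,\qquad w=\varepsilon\sigma s,
\end{equation}
and $\|s\|_\circ\le2\|HU\|_\circ$. Define $A_\varepsilon U=Zw$. If $(\tilde s,\tilde w)$ corresponds to $\tilde U$, then
\begin{equation}\label{eq:Aeps}
E(A_\varepsilon U,\tilde U)=W(w,H\tilde U)=\varepsilon[s,\tilde s]-\tfrac12W(w,\sigma_0\tilde w).
\end{equation}
So $A_\varepsilon$ is self-adjoint on $V_0$. It is norm continuous in $\varepsilon$, and $A_0=0$. It is also compact, because $Z$ is bounded with respect to $|\cdot|_\Gamma$ by Lemma~\ref{lem:loc}(ii), and the traces are compact.

Choose $U$ with $|U|_\Gamma=1$ and $E(U)=\mu$. Suppose that $2\mu d\le\varepsilon\le\delta/(C_1d)$, and now set $\gamma=\varepsilon d/\delta\le1$. Then $\frac{d^2}\delta E_O(HU)\le\gamma/2$, so $\|s\|_\circ\le C$. By \eqref{eq:ss}, $|w|_\Gamma^2+\delta E_O(\sigma_0w)\le C\varepsilon^2$. Inserting this in \eqref{eq:loc} gives
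\[
|s|_\Gamma^2\ge1-C\gamma,\qquad\frac{d^2}\delta E_O(s)\le C\gamma .
\]
Thus $2d[s]\ge1-C\gamma$, by Lemma~\ref{lem:loc}(iii). Now \eqref{eq:Aeps} and Lemma~\ref{lem:loc}(ii) give, with an absolute constant $C_2\ge C_1$,
\[
E(A_\varepsilon U,U)\ge\frac\varepsilon{2d}(1-C_2\gamma).
\]

If $1/(2\mu d)<4C_2d/\delta$, the lower bound in \eqref{eq:main} is trivial. Otherwise, define $\varepsilon$ by
\[
\frac1\varepsilon=\frac1{2\mu d}-2C_2\frac d\delta .
\]
This value lies in the range above. It satisfies $C_2\gamma\le\frac12$ and $\varepsilon=2\mu d(1+2C_2\gamma)$. Therefore
\[
E(A_\varepsilon U,U)\ge\mu(1+2C_2\gamma)(1-C_2\gamma)\ge E(U).
\]
The top of the spectrum of $A_\varepsilon$ is thus at least $1$. By continuity and compactness, $A_{\varepsilon'}U'=U'$ for some $\varepsilon'\in(0,\varepsilon]$ and $U'\ne0$. By Lemma~\ref{lem:glue}, the corresponding solution $(s,w)\ne0$ of \eqref{eq:loc} consists of the means and jumps of some $u\in X$. By \eqref{eq:sw}, the data of $u$ and $Tu$ are $(1+\varepsilon'/2)s$ and $(1-\varepsilon'/2)s$. Hence $(2-\varepsilon')/(2+\varepsilon')$ is an eigenvalue of $T$, and
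\[
\frac1{1-\rho}\ge\frac1{\varepsilon'}\ge\frac1{2\mu d}-2C_2\frac d\delta .\qedhere
\]
\end{proof}

For fixed $L,\delta,p$, Theorem~\ref{thm:main} gives $\rho=1-L(\delta+1/p)\lambda+O(\lambda^2)$, uniformly in $N$, $q_b$ and $q_t$. To leading order, the external conditions act only through $\lambda$, and Robin transmission conditions act as an increase of $\delta$ by $1/p$. The consequences for scalability are as follows.

\begin{corollary}[Scalability of PSM and OSM]\label{cor:scal}
Fix $L$ and $\delta$, and let $q_b,q_t$ be given for each $N$.
\begin{enumerate}
\item For each fixed $p\in(0,\infty]$, weak scalability, $\sup_N\rho<1$ and $\inf_N\lambda>0$ are equivalent. They hold if there are $r,\kappa>0$, independent of $N$, such that
\[
\int_J\min\{q_b+q_t,1\}\,dx\ge\kappa\quad\text{for every interval $J\subset(0,b_N)$ of length $r$.}
\]
This condition is also necessary if \eqref{eq:A} holds with $M$ independent of $N$.
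\item For every $p$ and $1\le n\le1/(200L\sqrt\lambda)$, some error satisfies $\|u^n\|_0>\frac12\|u^0\|_0$. Hence, if $\inf_N\lambda=0$, no choice $p=p(N)$ makes the method scalable.
\item For $p=\sqrt{2\mu/\delta}$, we have $(1-\rho_{\rm OSM})^{-1}\le C(1-\rho_{\rm PSM})^{-1/2}$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) By \eqref{eq:decay}, $\inf_N\lambda>0$ implies scalability. Scalability, applied to eigenvectors, implies $\sup_N\rho<1$. By \eqref{eq:main}, this implies $\inf_N\lambda>0$. The integral condition gives $G\le\max\{r,1/\kappa\}$. Conversely, if $G$ is bounded, it holds with $r=\sup_NG+1$ and $\kappa=1/r$. Theorem~\ref{thm:eig} completes the proof.

(ii) We use the familiar fact that information crosses one subdomain per iteration. Since $\lambda\ge\pi^2/b_N^2$, we have $4n\le N$. Cover $(0,b_N)$, with multiplicity at most three, by unions $J$ of $4n$ consecutive intervals $I_j$. Let $v$ be a minimizer for $\lambda$. After scaling $v$, one such $J$ satisfies $\int_Jm_v=|J|$ and $E_J(v)\le3\lambda|J|$.

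Let $h\in\mathcal H(J)$ have the traces of $v$, so that $E_J(h)\le E_J(v)$. Both $\sqrt{m_v}$ and $\sqrt{m_h}$ vary on $J$ by at most $\sqrt{3\lambda}\,|J|\le0.05$. Hence $|\sqrt{m_h}-1|\le0.1$. Take $u_j^0=h$ on these $4n$ subdomains and $u_j^0=0$ on the others. Then $u_j^n=h$ on the $2n$ central ones, so $\|u^n\|_0/\|u^0\|_0\ge0.9/(1.1\sqrt2)>\frac12$.

(iii) For this $p$, we have $K\le1+2(2\mu\delta)^{-1/2}$. By \eqref{eq:main}, $(1-\rho_{\rm OSM})^{-1}\le CK$ and $(2\mu\delta)^{-1}\le C(1-\rho_{\rm PSM})^{-1}$.
\end{proof}

In \cite{CM}, the six constant configurations are ranked by their upper bounds. Since $\lambda$ is nondecreasing in $q_b$ and $q_t$, Theorem~\ref{thm:main} ranks the true values of $1/(1-\rho)$ up to a bounded term. For the PSM, a standard maximum principle argument removes this term.

\begin{proposition}[Comparison of external conditions]\label{prop:mon}
If $q_b\le\tilde q_b$ and $q_t\le\tilde q_t$, then the contraction factors of the PSM satisfy $\tilde\rho\le\rho$.
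\end{proposition}

\begin{proof}
Let $h$ and $\tilde h$ be real and harmonic on $I_j$ for the respective conditions, with $|\tilde h|\le h$ at both ends. Testing with $\min\{h,0\}$ gives $h\ge0$. Then $v=\max\{\tilde h-h,0\}\le|\tilde h|$ is a test function for both problems, and
\[
0=\tilde E_{I_j}(\tilde h,v)-E_{I_j}(h,v)\ge\|\nabla v\|_{L^2}^2.
\]
The same applies to $-\tilde h$, so $|\tilde h|\le h$. Given a real error $\tilde u^0$, let $u_j^0$ have the traces of $|\tilde u_j^0|$ at the ends of $I_j$. By induction, $|\tilde u_j^n|\le u_j^n$ for all $n$. If $\tilde\rho>0$, apply this to the real and imaginary parts of a dominant eigenvector of $\tilde T$.
\end{proof}

In particular, the explicit bound \eqref{eq:CM} remains valid for the PSM whenever $q_b$ and $q_t$ are bounded below by the constants that define $k$.

\section{Examples}\label{sec:ex}

In the first two examples $L$, $\delta$ and $p$ are fixed, and the constants in $O(\cdot)$ depend only on them.

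\emph{Constant conditions.} Here $\lambda=k^2+\pi^2/b_N^2$, with $k$ as in \eqref{eq:CM}. We have $k\tan(k/2)=q$ in the case (RR) and $k\tan k=q$ in the case (NR). In both cases $|k^{-2}-(q_b+q_t)^{-1}|\le C$. Hence, for (RR), (NR) and (NN),
\[
\frac1{1-\rho}=\frac1{L(\delta+1/p)\,\big(q_b+q_t+\pi^2/(NL+2\delta)^2\big)}+O(1),
\]
uniformly in $N$ and $q$. This describes the whole transition from growth like $N^2$ to saturation, which occurs at $N$ of order $q^{-1/2}$. As $\lambda\to0$, the ratio of the values of $1/(1-\rho)$ for PSM and OSM tends to $1+1/(p\delta)$. For the parameters $p=10$ and $\delta=10/51$ of \cite[Table~2]{CM}, this is $1.51$. The iteration counts reported there have the ratios $194/134\approx1.45$ for (NN) with $N=5$, and $319/216\approx1.48$ for (RR) with $q=0.1$ and $N=50$.

\emph{Neumann gaps.} Divide $(0,b_N)$ into cells at the points $a_2,\dots,a_N$. Suppose that each cell carries either Neumann conditions on both sides or a Dirichlet condition on at least one side. Let $G_0$ be the length of the longest run of Neumann cells. Then
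\begin{equation}\label{eq:gap}
\frac1{1-\rho}=\frac{G_0^2}{\pi^2Ld}+O(G_0+1).
\end{equation}
Indeed, a half sine wave gives $1/\lambda\ge G_0^2/\pi^2$. For the converse, \eqref{eq:cross} gives $\int_Jm_v\le2E_J(v)$ on each Dirichlet cell $J$. Hence $\max_Jm_v\le C_LE_J(v)$, with $C_L$ depending only on $L$. On a maximal Neumann run $J$, subtracting from $\sqrt{m_v}$ its affine interpolant gives
\[
\Big(\int_Jm_v\Big)^{1/2}\le\frac{G_0}\pi E_J(v)^{1/2}+\Big(G_0\max_{\partial J}m_v\Big)^{1/2}.
\]
Each Dirichlet cell touches at most two runs. The Cauchy--Schwarz inequality and summation yield $1/\lambda\le G_0^2/\pi^2+2C_LG_0+2$, and \eqref{eq:gap} follows from Theorem~\ref{thm:main}.

For instance, let the types of the cells be the first $N$ terms of an independent sequence, each being Neumann with probability $\vartheta\in(0,1)$. The longest run among $N$ such trials is almost surely asymptotic to $\ln N/\ln(1/\vartheta)$; see \cite{ER}. Thus, almost surely,
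\[
\frac1{1-\rho}\sim\frac{L}{\pi^2d}\Big(\frac{\ln N}{\ln(1/\vartheta)}\Big)^2 .
\]
A positive proportion of Dirichlet boundary is therefore not sufficient for scalability.

\emph{The remainder in \eqref{eq:law}.} Neither of its two terms can be dropped. Take $N=2$ in the case (NN). The errors that are independent of $y$ give the eigenvalues $\pm(L-\tau)/(L+2\delta+\tau)$. So $1/(1-\rho)$ grows at least linearly in $d$ as $p\to0$, and the OSM is then slower than the PSM. For $\tau=0$, the other cosine modes give the smaller factors $\sinh(j\pi L)/\sinh(j\pi(L+2\delta))$, $j\ge1$, so $\rho=L/(L+2\delta)$. The left-hand side of \eqref{eq:law} is then asymptotic to $(\frac12-\frac4{\pi^2})L/d$ as $\delta\to0$.

We do not claim that the remainder is optimal in every joint limit of $p$ and $\delta$. For external Dirichlet conditions and $\delta\to0$, the optimized parameter of \cite{DGK} gives a better dependence on $\delta$ than Corollary~\ref{cor:scal}(iii).

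\end{document}
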